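\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\pmb{X}}
\newcommand{\bY}{\pmb{Y}}
\newcommand{\bYh}{\pmb{\widehat{Y}}}

\title{A Short Proof of Finite Sample Coverage\\ for Residual Intervals Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the coverage theorem of Guille-Escuret and Ndiaye for
confidence regions built from arbitrary predictors. After conditioning on all
inputs and predictions at once, the binomial bound follows in one line, for both
of their quantile assumptions. The proof needs no preliminary lemma, induction or
binomial identity. It also avoids an intermediate inequality of the original
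argument that can fail when a prediction depends on several test inputs.
Conditional independence of the noise is taken in the joint sense, since the
theorem is false under pairwise independence alone.
\end{abstract}

\section{Introduction}

A confidence region for a regression parameter is most useful when it is valid at
the available sample size and asks little of the noise. Residual Intervals
Inversion (RII), due to \citet{GN24a}, provides such a region. Each test point
gives an interval whose endpoints are its label and a prediction of that label. A
parameter is kept if its fitted values fall in enough of these intervals. The
method rests on their Theorem~1: at the true parameter, the number of hits
stochastically dominates a binomial variable with success probability $b$, where
$b$ measures how well the noise is balanced around zero.

The original proof has three stages. A lemma shows that each hit $E_i$ has
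probability at least $b$. This is upgraded to the sequential inequality
\begin{equation}\label{eq:seq}
\PP(E_i\mid \mathbf 1_{E_1},\dots,\mathbf 1_{E_{i-1}})\ge b .
\end{equation}
An induction on the sample size then leads, through a chain of binomial sums and
Pascal's rule, to the tail bound. A textbook sequential coupling could replace the
last stage, but it would still need the first two. Moreover, \eqref{eq:seq} is
false for some predictors that the theorem allows.

In this note we do not reveal the hits one at a time. We fix all inputs and all
predictions, which makes the hits independent. The probability of at least $k$
hits is then a polynomial in their conditional probabilities, nondecreasing and
affine in each variable. Monotonicity removes the predictor, and affinity averages
out the inputs.

The main features of the argument are the following:
\begin{itemize}
\item It takes three short paragraphs (Appendix~\ref{app:thm}) and invokes no
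outside result.
\item The single-point lemma, inequality \eqref{eq:seq}, the induction and the
binomial algebra all disappear.
\item One line handles both the averaged and the pointwise assumption on the noise.
\item Predictions may be randomized and may depend on every test input, including
in cases where \eqref{eq:seq} fails.
\end{itemize}

\section{Related Work}

Residual signs have long been used for distribution-free inference in regression
\citep{Daniels54}. \citet{CD09} and \citet{CHJ09} obtain finite sample regions in
median and quantile regression from the fact that, at the true parameter, the
signs have a known conditional law. Our conditioning step follows this tradition,
although here the sign probabilities are unknown and vary with the input.
\citet{MC21} use the balance of a response around its conditional median to cover
that median with an arbitrary predictor.

The polynomial we use is classical. It is the reliability function of a
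$k$-out-of-$m$ system \citep{BES61,BP83}, and \citet{Hoeffding56} already exploited
its affinity in each variable. Proving monotonicity with common uniform variables
is a standard coupling \citep{Lindvall92}. We claim none of these tools as new.
Our contribution is the direct reduction of the RII theorem to them.

The closest work is \citet{GN24a}, which contains the only earlier proof that we
know of. The method and the theorem are theirs. So is the observation, underlying
their Lemma~1, that a hit is forced by the appropriate sign of the noise. For a
different region, \citet{GN24b} condition on the labeled data and write the
coverage as the expectation of a binomial tail with a random parameter. We use a
similar identity with one parameter per test point, which is what makes affinity
available.

\section{Problem Setting}

Only the test sample plays a role. We write $m$ for its size ($n_{\rm te}$ in
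\citealp{GN24a}) and $[m]=\{1,\dots,m\}$. The observations are
\[
Y_i=\theta_\star^\top X_i+\varepsilon_i,\qquad i\in[m],
\]
with $X_i\in\mathbb R^d$ and a fixed unknown $\theta_\star\in\mathbb R^d$. Each
label has a real prediction $\widehat Y_i$. Bold letters denote the corresponding
$m$-tuples. The predictions are arbitrary, subject to
\begin{equation}\label{eq:pred}
\bY\perp\!\!\!\perp\bYh\mid\bX .
\end{equation}

\subsection{Assumptions}

Let $K_x$ be the law of the noise at input $x$. Fix a tolerance $b\in[0,1/2]$ and
set
\[
d_\varepsilon(x)=\min\big\{K_x([0,\infty)),\,K_x((-\infty,0])\big\}.
\]

\begin{assum}[Conditional independence]\label{a:ind}
Given $\bX$, the variables $\varepsilon_1,\dots,\varepsilon_m$ are independent,
with respective laws $K_{X_1},\dots,K_{X_m}$.
\end{assum}

This is the sampling scheme invoked in the proof of \citet{GN24a}: each noise term
is drawn independently, given its own input. The formula displayed in their
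Assumption~1 is only pairwise, namely
$\varepsilon_i\perp\!\!\!\perp\varepsilon_j\mid X_i$ for $i\ne j$. It cannot be
taken literally, because the theorem would then be false
(Section~\ref{sec:examples}). One could also read the assumption sequentially,
letting inputs depend on past labels. Section~\ref{sec:feedback} treats this
variant, and with it every model to which the original argument applies.

As in the original, either one of the next two conditions is sufficient.

\begin{assum}\label{a:avg}
The inputs are independent and identically distributed, and
$\EE[d_\varepsilon(X_1)]\ge b$.
\end{assum}

\begin{assum}\label{a:min}
For every $x\in\mathbb R^d$, $d_\varepsilon(x)\ge b$.
\end{assum}

Assumption~\ref{a:min} leaves the joint law of the inputs unrestricted. Both
assumptions allow the noise to have atoms, including at zero.

\subsection{Objectives}

Let $I_i$ be the closed interval with endpoints $Y_i$ and $\widehat Y_i$. Define
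the hits and their count by
\[
E_i=\{\theta_\star^\top X_i\in I_i\},\qquad
C(\theta)=\#\{i\in[m]:\theta^\top X_i\in I_i\}.
\]
We want to bound $\PP(C(\theta_\star)\ge k)$ from below by the binomial tail
\[
S_m(k,b)=\sum_{j=k}^m\binom mj b^j(1-b)^{m-j}.
\]

\section{Construction of the Lower Bound}

\subsection{Counting the Hits}

Let $F(p_1,\dots,p_m)$ be the probability that at least $k$ of $m$ independent
events with probabilities $p_1,\dots,p_m$ occur. The argument has two steps:
\begin{enumerate}
\item Given $(\bX,\bYh)$, the event $E_i$ depends only on the sign of
$\varepsilon_i$. The conditional probability of at least $k$ hits is therefore
$F(P_1,\dots,P_m)$, for some $P_i\ge d_\varepsilon(X_i)$.
\item We lower each $P_i$ to $d_\varepsilon(X_i)$ under Assumption~\ref{a:avg}, or
to $b$ under Assumption~\ref{a:min}, and then take expectations.
\end{enumerate}
The order in the second step matters. The predictor can make the $P_i$ dependent,
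but their lower bounds do not involve it and are independent. Once they are in
place, the expectation passes inside $F$. This gives the following result, proved
in full in Appendix~\ref{app:thm}.

\begin{theorem}[{\citealp[Theorem~1]{GN24a}}]\label{thm:main}
Suppose that \eqref{eq:pred} and Assumption~\ref{a:ind} hold, together with
Assumption~\ref{a:avg} or Assumption~\ref{a:min}. Then, for every
$k\in\{0,\dots,m\}$,
\[
\PP\big(C(\theta_\star)\ge k\big)\ge S_m(k,b).
\]
\end{theorem}

\begin{rem}
The proof never uses the linearity of the regression function. It also applies
unchanged to independent inputs with different laws, provided that
$\EE[d_\varepsilon(X_i)]\ge b$ for each $i$.
\end{rem}

\subsection{Recovering the Confidence Region}

For $\alpha\in(0,1)$, let $k_\alpha$ be the largest $k\in\{0,\dots,m\}$ with
$S_m(k,b)\ge1-\alpha$. The RII region is
$\Theta_\alpha=\{\theta:C(\theta)\ge k_\alpha\}$. Taking $k=k_\alpha$ in
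Theorem~\ref{thm:main} gives its coverage guarantee,
\[
\PP(\theta_\star\in\Theta_\alpha)\ge S_m(k_\alpha,b)\ge1-\alpha .
\]

\section{Application to Inputs with Feedback}\label{sec:feedback}

In a dynamical system, later inputs may reveal earlier noise terms. The natural
hypothesis is then that $\varepsilon_i$ has law $K_{X_i}$ given
$(X_j,\widehat Y_j)_{j\le i}$ and $(\varepsilon_j)_{j<i}$. These variables
determine the earlier hits, as well as a sign of $\varepsilon_i$ that forces
$E_i$. Assumption~\ref{a:min} therefore implies \eqref{eq:seq}.

The next statement is folklore, and it is what the induction of \citet{GN24a}
aims to establish. Theorem~\ref{thm:main} does not use it. We include it to show
that the same polynomial covers the whole range of their argument
(Appendix~\ref{app:prop}).

\begin{prop}\label{prop:seq}
Let $E_1,\dots,E_m$ be any events that satisfy \eqref{eq:seq} almost surely for
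all $i$. Then at least $k$ of them occur with probability at least $S_m(k,b)$.
\end{prop}

\section{Examples}\label{sec:examples}

The following toy models support the claims made above. In each one, $d=1$,
$\theta_\star=0$ and $b=1/2$, so that $E_i=\{\varepsilon_i\widehat Y_i\le0\}$.
Each satisfies \eqref{eq:pred}. A random sign is a uniform variable on $\{-1,1\}$.

\paragraph{The Pairwise Condition Is Not Enough}
Take $m=3$ and $X_i=\widehat Y_i=1$. Let $\varepsilon_1,\varepsilon_2$ be
independent random signs and $\varepsilon_3=\varepsilon_1\varepsilon_2$. The noise
terms are pairwise independent and $d_\varepsilon=1/2$, yet
\[
\PP(C(\theta_\star)\ge1)=3/4<7/8=S_3(1,1/2).
\]

The clause of Assumption~\ref{a:ind} on the conditional laws cannot be dropped
either. Take $m=2$, let $X_1,X_2$ be independent random signs, and set
$\varepsilon_1=X_2$, $\varepsilon_2=X_1$ and $\widehat Y_i=X_i$. Given $X_i$, the
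variable $\varepsilon_i$ is a random sign. The two noise terms are independent
given either input or both. However, $E_1=E_2=\{X_1\ne X_2\}$, so
$\PP(C(\theta_\star)\ge1)=1/2<3/4=S_2(1,1/2)$.

\paragraph{The Sequential Inequality Can Fail}
Take $m=2$, let $X_1,X_2$ be independent and uniform on $\{0,1\}$, and set
$\varepsilon_i=X_i$. Then $d_\varepsilon(0)=1$ and $d_\varepsilon(1)=0$, so
Assumptions~\ref{a:ind} and~\ref{a:avg} hold. With an independent random sign
$\sigma$, predict $\bYh=(\sigma,-\sigma)$ if $\bX=(1,1)$, and $\bYh=(1,1)$
otherwise. Both hits occur if $\bX=(0,0)$, and exactly one occurs in every other
case. Hence $\PP(E_1\cap E_2)=1/4$ and, by symmetry, $\PP(E_1)=\PP(E_2)=5/8$. It
follows that
\[
\PP(E_2\mid E_1)=\PP(E_1\mid E_2)=2/5<b .
\]
So \eqref{eq:seq} fails for both orderings of the test points.
Theorem~\ref{thm:main} still applies, and is an equality for $k=2$.

\section{Conclusion}

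An arbitrary predictor affects the coverage of RII only by selecting, at each test
point, which signs of the noise count as a hit. Conditioning on all of these
selections leaves independent trials whose probabilities have lower bounds free of
the predictor. The binomial guarantee then follows from two elementary properties
of one polynomial.

\appendix

\section{Proofs}

\subsection{Theorem \ref{thm:main}}\label{app:thm}

\emph{Under \eqref{eq:pred}, Assumption~\ref{a:ind}, and either
Assumption~\ref{a:avg} or Assumption~\ref{a:min}, we have
$\PP(C(\theta_\star)\ge k)\ge S_m(k,b)$ for every $k\in\{0,\dots,m\}$.}

\begin{proof}
Let $U_1,\dots,U_m$ be independent and uniform on $[0,1]$. For $p\in[0,1]^m$, set
\begin{equation}\label{eq:F}
F(p)=\PP\big(\#\{i:U_i\le p_i\}\ge k\big)
=\sum_{\substack{A\subseteq[m]\\|A|\ge k}}\ \prod_{i\in A}p_i\prod_{i\notin A}(1-p_i).
\end{equation}
The first expression shows that $F$ is nondecreasing in each variable. The second
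is the probability that at least $k$ of any $m$ independent events with
probabilities $p_i$ occur. In particular, $F(b,\dots,b)=S_m(k,b)$.

A number $t$ lies in $I_i$ exactly when $(Y_i-t)(\widehat Y_i-t)\le0$, so
$E_i=\{\varepsilon_i(\widehat Y_i-\theta_\star^\top X_i)\le0\}$. Condition on
$(\bX,\bYh)$. By \eqref{eq:pred} and Assumption~\ref{a:ind}, the $\varepsilon_i$
are then independent with laws $K_{X_i}$. Each $E_i$ becomes
$\{\varepsilon_i\le0\}$, $\{\varepsilon_i\ge0\}$ or the sure event. Hence the
$E_i$ are conditionally independent, with conditional probabilities
$P_i\ge d_\varepsilon(X_i)$.

Put $W_i=d_\varepsilon(X_i)$ under Assumption~\ref{a:avg}, and $W_i=b$ under
Assumption~\ref{a:min}. In both cases the $W_i$ are independent, $W_i\le P_i$ and
$\EE W_i\ge b$. Therefore
\[
\PP\big(C(\theta_\star)\ge k\big)
=\EE F(\pmb P)\ \ge\ \EE F(\pmb W)=F(\EE\pmb W)\ \ge\ F(b,\dots,b)=S_m(k,b).
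\]
The two inequalities use the monotonicity of $F$. The equality between them holds
because, at $p=\pmb W$, every product in \eqref{eq:F} has independent factors.
\end{proof}

\subsection{Proposition \ref{prop:seq}}\label{app:prop}

\emph{If \eqref{eq:seq} holds for all $i$, then
$\PP(\sum_{i=1}^m\mathbf 1_{E_i}\ge k)\ge S_m(k,b)$.}

\begin{proof}
We replace one coordinate at a time, as in Lindeberg's method. Write
$H_i=\mathbf 1_{E_i}$, let $Q_i\ge b$ be the left side of \eqref{eq:seq}, and set
$Z_i=F(H_1,\dots,H_i,b,\dots,b)$. By \eqref{eq:F}, $F$ is affine and nondecreasing
in its $i$-th variable, so
\[
\EE[Z_i\mid H_1,\dots,H_{i-1}]=F(H_1,\dots,H_{i-1},Q_i,b,\dots,b)\ge Z_{i-1}.
\]
Thus $\EE Z_m\ge Z_0=S_m(k,b)$. Finally, $Z_m$ is the indicator of
$\{\sum_iH_i\ge k\}$.
\end{proof}

\end{document}
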